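# Entropy Clustering with Soft Fairness and its Exact Relation to Margin Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropy clustering trains a softmax model to make "decisive" and "fair" predictions. Zhang and Boykov showed that weakly regularized decisiveness maximizes the margin if fairness is a hard constraint. Practical losses make fairness a weighted penalty, and we analyze these losses directly. First, for any number of clusters and any Rényi order, we find the exact critical weight of the penalty. It does not depend on the positions of the data. Below it, minimizers approach a max-margin balanced clustering. For the mutual information loss on $N$ points with regularization $\gamma$, the relative margin error is $O(\ln N/\ln(1/\gamma))$, and this is tight. Above the critical weight, some predictions stay soft on every dataset. Second, for Shannon's entropy we identify the limit for every weight. Third, we prove the conjectured max-margin property of self-labeling losses. Reverse cross-entropy has it for all weights, while standard cross-entropy loses it above the critical weight.

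## 1 Introduction

Mutual information (MI) between inputs and predicted classes is a classical clustering criterion for softmax models [1]. It rewards *decisiveness*, i.e. low entropy of each prediction, and *fairness*, i.e. high entropy of the average prediction. Zhang and Boykov [3] related the first term to max-margin clustering [4]. This paper studies the margin when the two terms compete.

### 1.1 Regularized entropy clustering

Consider distinct points $X_1,\dots,X_N\in\mathbb R^M$ and $K$ clusters, where $2\le K\le N$. A linear classifier $v=(W,b)$ produces logits $z_i=W^\top X_i+b$ and softmax predictions $\sigma_i$ in the simplex $\Delta^K$. We write $\|v\|$ for the Frobenius norm of $W$, and a bar for averaging over $i$. The loss is

$$L_\gamma(v):=\gamma\|v\|^2+F,\qquad F:=\overline{R_\alpha(\sigma)}+\lambda\,\Phi(\bar\sigma),\qquad \gamma,\lambda>0. \tag{1}$$

Here $R_\alpha(p)=\frac1{1-\alpha}\ln\sum_k(p^k)^\alpha$ is the Rényi entropy of order $\alpha\in(0,\infty]$. It is non-increasing in $\alpha$, with $R_1=H$ and $R_\infty(p)=-\ln\max_kp^k$. With $u$ denoting the uniform distribution, $\Phi(\rho)$ is either the *standard* fairness $KL(\rho\|u)$ or the *strong* fairness $KL(u\|\rho)$ of [3]. All our theorems cover both. Standard fairness with $\alpha=\lambda=1$ gives the regularized MI loss [2].

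### 1.2 Earlier max-margin theories

Theorems 2–4 of [3] omit $\Phi$ and restrict $v$ to classifiers consistent with a given set of feasible labelings. They state convergence to a max-margin clustering as $\gamma\to0$. There is no rate, and the proof for $K>2$ is sketched. The trade-off between decisiveness and fairness is left open in [3], and an extension to self-labeling is conjectured.

For supervised losses, margin maximization is known for linear models [5] and homogeneous networks [6], [7], including quantitative bounds. Thrampoulidis [8] treats given sparse soft labels and obtains an SVM with equality constraints. These theories assume fixed targets and a loss that is a sum over the points. Neither assumption holds in (1), where fairness can reward a point for being *less* confident.

For unconstrained assignments, convexity shows that MI is maximized by hard clusters [10]. That argument concerns Shannon's entropy with unit weight and says nothing about margins.

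### 1.3 Summary of contributions

Our main result, Theorem 2, removes the hard constraint of [3] and finds the critical weight $\lambda^*_\alpha$. Write $N=qK+r$ with $0\le r<K$. If $r=0$, then $\lambda_\alpha^*=\infty$. Otherwise it is the one-dimensional infimum (5), which has the following closed forms.

| | $0<\alpha\le1$ | $2\le\alpha\le\infty$ |
|---|---|---|
| standard fairness | $\dfrac{\ln2}{q\ln q+(q+1)\ln(q+1)-(2q+1)\ln(q+\frac12)}$ | $\dfrac{\alpha}{\alpha-1}\cdot\dfrac1{\ln(1+1/q)}$ |
| strong fairness | $\dfrac{K\ln2}{N\ln\left(1+\frac1{4q(q+1)}\right)}$ | $\dfrac{\alpha}{\alpha-1}\cdot\dfrac{Kq(q+1)}N$ |

*Table 1: The critical weight for $r>0$. For $\alpha=\infty$, read $\frac\alpha{\alpha-1}=1$.*

In particular, $\lambda^*_\alpha\ge\lambda_\infty^*>q\ge1$, so the unweighted loss always maximizes the margin. Theorem 3 shows that our convergence rate is tight. Theorem 4 describes the limit for Shannon's entropy at every weight, and Theorem 5 proves the self-labeling conjecture for all three entropy-based formulations discussed in [3].

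## 2 Linear entropy clustering with soft fairness

### 2.1 Overview and terminology

If $r>0$, no hard clustering is perfectly fair, and a model can gain fairness by sharing points between clusters. We show that the best ratio of fairness gained to entropy paid comes from sharing *one* point between *two* clusters. A linear model can approach this on any dataset, which is why the threshold does not depend on the geometry.

We use the following notation.

- $\mathcal{FL}$ is a set of feasible labelings $\ell\in\{1,\dots,K\}^N$, each using all $K$ labels.
- A labeling is *balanced* if all its cluster sizes lie in $I:=[\lfloor N/K\rfloor,\lceil N/K\rceil]$.
- $\kappa$ is the value of $\Phi$ at the cluster proportions of a balanced labeling.
- $m(v):=\max_{\ell\in\mathcal{FL}}\min_i\min_{k\ne\ell_i}(z_i^{\ell_i}-z_i^k)$ is the feasible margin of $v$.
- $\mu:=\max_{\|v\|=1}m(v)$, assumed positive, is the gap of the max-margin clustering in the sense of [3, Defs. 3–4].
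- $R_\alpha(t)$ for a scalar $t$ is the entropy of $(t,1-t)$.

We normalize the biases by $\sum_kb^k=0$. If every label has a largest logit at some point, as happens when $m(v)\ge0$, then

$$|b^k-b^l|\le2\|v\|\max_i\|X_i\|\qquad\text{for all }k,l. \tag{2}$$

In particular, the maximum defining $\mu$ is attained.

From Section 2.3 on, $\mathcal{FL}$ is the set of balanced labelings, and then $\mu>0$ holds automatically. Indeed, project the data to distinct numbers $x_1<\dots<x_N$. For breakpoints $\xi_1<\dots<\xi_{K-1}$ and $s>0$, the logits defined by

$$z^{k+1}-z^k=s\,(x-\xi_k) \tag{3}$$

assign label $k$ to the $k$-th interval. Any positive cluster sizes can be obtained this way.

### 2.2 Max-margin theory for a given feasible set

We start with a sufficient condition that does not require a sum over the points.

**Property 1 (two-sided exponential decay).** A lower semicontinuous function $E$ of the logits, with values in $[0,\infty]$, has this property with constants $a\in(0,1]$, $\beta\le\beta'$ in $\{0,1\}$, and $B\ge2$ if

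1. $E\le1/B$ implies $m\ge1$;
2. $m\ge1$ implies $B^{-1}m^\beta e^{-am}\le E\le B\,m^{\beta'}e^{-am}$.

The next proof compares classifiers of equal norm, a standard device in supervised theories [5]–[7].

**Theorem 1 (max-margin with a rate).** *Let $E$ have Property 1, and put $T:=\ln(\mu^2/\gamma)$. There is a constant $C_a$, depending only on $a$, such that for $T\ge C_a\ln B$ the loss $\gamma\|v\|^2+E$ has a minimizer. Every minimizer satisfies $\frac T{2a}\le m(v)\le\mu\|v\|\le\frac{3T}a$ and*

$$1-\frac{m(v)}{\mu\|v\|}\;\le\;\frac{2\ln(6B^2)+2(\beta'-\beta)\ln(3T/a)}T. \tag{4}$$

*Proof.* Choose $C_a$ so that $T\ge1$ and $B(3T/a)^2\le e^{T/2}$. Put $\hat m:=\mu\|v\|$. Then $m\le\hat m$ and $\gamma\|v\|^2=e^{-T}\hat m^2$.

A max-margin classifier scaled to margin $2T/a$ has loss at most

$$e^{-T}(2T/a)^2+B(2T/a)e^{-2T}\le e^{-T}(3T/a)^2.$$

Any $v$ whose loss is at most the right side has $\hat m\le3T/a$ and $E\le e^{-T/2}/B$. Property 1 then gives $m\ge1$, and next $m\ge T/(2a)$. By (2), this sublevel set is compact, so a minimizer exists.

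Comparing a minimizer with the max-margin classifier of the same norm gives $B^{-1}m^\beta e^{-am}\le B\hat m^{\beta'}e^{-a\hat m}$. Since $\hat m/m\le6$,

$$a(\hat m-m)\le\ln(6B^2)+(\beta'-\beta)\ln(3T/a).$$

Divide by $a\hat m\ge T/2$. ∎

As $\gamma\to0$, the predictions therefore become one-hot, and every accumulation point of the bounded family $v/\|v\|$ is a max-margin classifier. There are finitely many labelings, so the clustering is *exactly* optimal once (4) drops below the relative difference between $\mu$ and the next largest gap.

Theorem 1 also holds for networks $z_i=f_w(X_i)+b$ with $\mu>0$, where $f_w$ is continuous and positively homogeneous of degree $d>0$ in $w$. Use $\hat m=\mu\|w\|^d$ and $T=\ln(\mu^{2/d}/\gamma)$. The regularizer becomes $e^{-T}\hat m^{2/d}$, and $C_a$ also depends on $d$.

**Lemma 1 (entropy tails).** *Put $a=\min\{\alpha,1\}$. Let $\beta=1$ if $\alpha=1$ and $\beta=0$ otherwise, and let $\omega(x)=x^\beta e^{-ax}$. If the two largest logits differ by $x\ge1$, then*

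$$\omega(x)/K\le R_\alpha(\sigma)\le c_\alpha K\omega(x)$$

*for a constant $c_\alpha\ge1$.*

*Proof.* Let $x_k\ge x$ be the differences between the largest logit and the others, and put $Z_s=1+\sum_ke^{-sx_k}$. Then $\frac12e^{-sx}\le\ln Z_s\le Ke^{-sx}$.

For $\alpha>1$, use $\ln Z_1=R_\infty\le R_\alpha\le\frac\alpha{\alpha-1}R_\infty$. For $\alpha=1$, use $H=\ln Z_1+\sum_kx_ke^{-x_k}/Z_1$ and $1\le Z_1\le K$. For $\alpha<1$, use $(1-\alpha)R_\alpha=\ln Z_\alpha-\alpha\ln Z_1$ and $1\le Z_1\le Z_\alpha$. ∎

To recover the setting of [3], let $E=\overline{R_\alpha(\sigma)}$ when $m\ge0$ and $E=\infty$ otherwise. Since $R_\alpha(p)\ge1-\max_kp^k$, the bound $E\le\frac1{4N}$ forces $m\ge\ln3>1$. By Lemma 1, Property 1 holds with $\beta'=\beta$ and $B=4c_\alpha NK$. This gives the max-margin theorems of [3] for all $K$, now with a rate.

### 2.3 The critical fairness weight

For possibly fractional cluster sizes $n_k$ summing to $N$, we have $N\Phi(n/N)=\sum_k\varphi(n_k)+\text{const}$. Here $\varphi(x)=x\ln x$ for standard fairness and $\varphi(x)=-\frac NK\ln x$ for strong fairness. In both cases $\varphi''\ge N^{-2}$ on $(0,N]$, and $x\varphi''(q+x)$ is non-decreasing on $[0,1]$.

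For $r>0$ and $t\in[0,1]$, define

$$g(t):=(1-t)\varphi(q)+t\varphi(q+1)-\varphi(q+t),\qquad G(t):=g(t)+g(1-t).$$

Thus $G(t)$ is the decrease in $N\Phi$ when two sizes $(q,q+1)$ become $(q+t,q+1-t)$. The *critical weight* is

$$\lambda^*_\alpha:=\inf_{0<t\le1/2}\frac{R_\alpha(t)}{G(t)}\quad\text{if }r>0,\qquad\lambda_\alpha^*:=\infty\quad\text{if }r=0. \tag{5}$$

#### 2.3.1 One point and two clusters

**Lemma 2 (closed forms).** *Let $r>0$. Then $\lambda^*_\alpha=\ln2/G(\frac12)$ for $\alpha\le1$, and $\lambda^*_\alpha=\frac\alpha{\alpha-1}/G'(0)$ for $\alpha\ge2$. These are the entries of Table 1. Moreover, if $\lambda\ge\lambda_1^*$, then $f:=H-\lambda G$ satisfies $f(t)>f(\frac12)$ for $0<t<\frac12$.*

*Proof.* Put $\tau=t(1-t)\le\frac14$ and $A=q(q+1)\ge2$. For the two fairness terms, $\tau|G''(t)|$ equals

$$\frac{(2q+1)\tau}{A+\tau}\qquad\text{and}\qquad\frac NK\cdot\frac{\tau(2A+1-2\tau)}{(A+\tau)^2}.$$

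Both increase strictly in $\tau$; the logarithmic derivative of the second is at least $4-1-1$. We have $\tau f''=\lambda\tau|G''|-1$. So for some $t_0\in(0,\frac12]$, the function $f$ is strictly concave on $[0,t_0]$ and strictly convex on $[t_0,\frac12]$. Also $f(0)=f'(\frac12)=0$.

Let $\lambda\ge\ln2/G(\frac12)$, so that $f(\frac12)\le0$. Then $t_0<\frac12$, since otherwise $f$ would be increasing. Hence $f$ strictly decreases on $[t_0,\frac12]$. Together with concavity on $[0,t_0]$, this gives $f(t)>f(\frac12)$ on $(0,\frac12)$. Taking $\lambda=\ln2/G(\frac12)$ evaluates $\lambda_1^*$. For $\alpha<1$, note that $R_\alpha(t)\ge H(t)$ with equality at $t=\frac12$.

For $\alpha\ge2$, the inequality $\|p\|_\alpha\le\|p\|_2$ gives

$$R_\alpha(t)\ge-\tfrac\alpha{2(\alpha-1)}\ln(1-2\tau)\ge\tfrac\alpha{\alpha-1}\tau.$$

We also have $G(t)\le G'(0)\tau$. For strong fairness this follows from $G=\frac NK\ln(1+\tau/A)$. For standard fairness, integrate $G'(t)=2\operatorname{artanh}\frac{1-2t}{2q+1}\le(1-2t)G'(0)$. The resulting lower bound on $R_\alpha/G$ is its limit as $t\to0$. ∎

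#### 2.3.2 Generalization to many clusters and many points

**Lemma 3 (two clusters are extremal).** *Let $r>0$. Every $p\in\Delta^K$ satisfies $R_\alpha(p)\ge\lambda^*_\alpha\sum_kg(p^k)$.*

For $\alpha=1$ and $q\to\infty$, this becomes the known inequality $H(p)\ge2\ln2\,(1-\|p\|_2^2)$ of Harremoës and Topsøe [15].

*Proof.* By Lemma 2, the case $\alpha<1$ follows from $\alpha=1$. For $\alpha\ge1$ we use induction on the support size. Supports of size at most two are covered by (5). Otherwise let $t$ be the **smallest** positive entry of $p$, let $s=1-t$, and let $p'$ consist of the other entries divided by $s$. It suffices to prove

$$R_\alpha(p)\ge R_\alpha(t)+sR_\alpha(p')\qquad\text{and}\qquad\sum_kg(p^k)\le G(t)+s\sum_kg(p'^k).$$

For $\alpha=1$, the first inequality is the chain rule. For $\alpha=\infty$, it follows from $R_\infty(p)=R_\infty(t)+R_\infty(p')$. For $1<\alpha<\infty$, consider the concave function

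$$\psi(x)=-\tfrac1{\alpha-1}\ln\left(t^\alpha+s^\alpha e^{-(\alpha-1)x}\right).$$

At $x=R_\alpha(p')$ we have $R_\alpha(p)-R_\alpha(t)=\psi(x)-\psi(0)\ge x\psi'(x)$. The choice of $t$ gives $\sum_k(p^k)^\alpha\ge t^{\alpha-1}$, so

$$\psi'(x)=1-\frac{t^\alpha}{\sum_k(p^k)^\alpha}\ge s.$$

For the second inequality, let $h(x)=sg(x)+xg(s)-g(sx)$. Then $h(0)=h(1)=0$ and

$$h''(x)=\tfrac sx\left[sx\,\varphi''(q+sx)-x\,\varphi''(q+x)\right]\le0.$$

Hence $h\ge0$. The required inequality is $\sum_kh(p'^k)\ge0$. ∎

To pass to many points we use a periodic subadditive function, a tool from integer programming [14].

**Lemma 4 (the entropy cost of fairness).** *For any $p_1,\dots,p_N\in\Delta^K$ and $n_k=\sum_ip_i^k$,*

$$N\left(\Phi(\bar p)-\kappa\right)\;\ge\;\frac1{2N^2}\sum_k\operatorname{dist}(n_k,I)^2-\frac1{\lambda^*_\alpha}\sum_iR_\alpha(p_i).$$

*In particular, $\Phi\ge\kappa$ at every hard labeling.*

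*Proof.* For $r=0$, apply Taylor's theorem to $\varphi$ at $q$ and use $\sum_k(n_k-q)=0$.

For $r>0$, let $\chi$ be the affine function equal to $\varphi$ at $q$ and $q+1$. The sum $\sum_k\chi(n_k)$ depends only on $\sum_kn_k=N$. The left side therefore equals $\sum_k(\varphi-\chi)(n_k)$.

Extend $g\ge0$ with period one. On $I$ we have $\varphi-\chi=-g$. Outside $I$, the bound on $\varphi''$ gives $(\varphi-\chi)(x)\ge(x-q)(x-q-1)/(2N^2)$. Thus on all of $[0,N]$,

$$(\varphi-\chi)(x)\ge\frac{\operatorname{dist}(x,I)^2}{2N^2}-g(x).$$

The extension is subadditive. Indeed, let $s,t\in[0,1]$. If $s+t\le1$, concavity and $g(0)=0$ give $g(s+t)\le g(s)+g(t)$. If $s+t>1$, apply the same argument to $x\mapsto g(1-x)$ at $1-s$ and $1-t$. Hence $\sum_kg(n_k)\le\sum_i\sum_kg(p_i^k)$, and Lemma 3 completes the proof. ∎

### 2.4 Max-margin theory for the complete loss

We need one fact about the unregularized Shannon loss.

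**Lemma 5 (no finite optimum).** *If $\alpha=1$, no classifier is a local minimizer of $F$.*

*Proof.* Suppose $v$ is one, and put $d=\lambda\nabla\Phi(\bar\sigma)\in\mathbb R^K$. The derivative of $F$ along a change $\dot z$ of the logits is $-\overline{\operatorname{Cov}_\sigma(z-d,\dot z)}$, where the covariance at point $i$ is over $k\sim\sigma_i$. The change $\dot z_i=z_i-d$ is affine in $X_i$, so the model allows it. It follows that $\operatorname{Var}_{\sigma_i}(z_i-d)=0$ for all $i$, and all predictions equal one positive distribution $\rho$. Varying the biases shows that $\rho$ is stationary for $\Psi:=H+\lambda\Phi$ on the simplex.

Now add $\epsilon x_i$ to the first logit, where $x_i$ is a non-constant affine function of $X_i$ with zero mean. Then $\bar\sigma=\rho+O(\epsilon^2)$, so $\Psi(\bar\sigma)=\Psi(\rho)+O(\epsilon^4)$. However, $F=\Psi(\bar\sigma)-\overline{KL(\sigma\|\bar\sigma)}$. By Pinsker's inequality, the subtracted term is at least a positive multiple of $\epsilon^2$. So $F$ decreases, a contradiction. ∎

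Call a sequence $v_j$ *asymptotically optimal* if $L_{\gamma_j}(v_j)-\inf L_{\gamma_j}\to0$ for some $\gamma_j\to0$. This includes sequences of exact minimizers, and it implies $F(v_j)\to F^*:=\inf_vF$.

**Theorem 2 (sharp threshold for max-margin clustering).** *Let $\alpha\in(0,\infty]$ and $\theta:=\lambda/\lambda^*_\alpha$.*

*(a) If $\lambda<\lambda^*_\alpha$, then $E:=F-\lambda\kappa$ has Property 1, with $a$ and $\beta'=\beta$ as in Lemma 1 and*

$$B=\frac{9c_\alpha N^3(\lambda+\lambda^{-1})}{1-\theta}.$$

*Hence, for $\ln(\mu^2/\gamma)\ge C_a\ln B$, loss (1) has minimizers. Each of them produces a balanced clustering and satisfies*

$$\frac{m(v)}{\|v\|}\;\ge\;\mu\left(1-\frac{2\ln(6B^2)}{\ln(\mu^2/\gamma)}\right).$$

*(b) If $\lambda>\lambda^*_\alpha$, then on every dataset each asymptotically optimal sequence has $\liminf_j\overline{R_\alpha(\sigma)}>0$. Suppose in addition that $\alpha=1$ or that the points are affinely independent. Then, for every $c>0$, we have $m(v_j)\le c\|v_j\|$ for all large $j$.*

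*Proof.* (a) For arbitrary predictions, Lemma 4 gives

$$NE\;\ge\;(1-\theta)\sum_iR_\alpha(\sigma_i)+\frac\lambda{2N^2}\sum_k\operatorname{dist}(N\bar\sigma^k,I)^2. \tag{6}$$

Suppose $E\le1/B$. Then $\sum_iR_\alpha(\sigma_i)<\frac14$, and every distance in (6) is below $\frac12$. The hard-max labeling $\ell$ thus has $\sum_i(1-\sigma_i^{\ell_i})<\frac14$. Its cluster sizes are integers within $\frac34$ of $I$, so it is balanced. Also $m\ge\ln3>1$.

Now suppose $m\ge1$. The lower bound in Property 1 follows from (6) and Lemma 1. For the upper bound, let $\pi$ be the proportions of the balanced hard-max labeling. Then $\|\bar\sigma-\pi\|_1\le2Ke^{-m}$. On the segment from $\pi$ to $\bar\sigma$, all coordinates are at least $1/(NK)$, so the partial derivatives of $\Phi$ are at most $N$ in absolute value. Therefore

$$E\le c_\alpha K\omega(m)+2\lambda NKe^{-m}\le B\omega(m).$$

Theorem 1 now applies.

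(b) Here $r>0$. Choose $t\in(0,\frac12]$ with $R_\alpha(t)<\lambda G(t)$. In (3), take $\xi_1=x_{q+1}$. Place the other breakpoints between data points, so that the next $q$ points form cluster 2 and the remaining clusters have sizes $q$ or $q+1$. This is possible because $0\le r-1\le K-2$.

Add $\ln\frac t{1-t}$ to the first logit and let $s\to\infty$. Point $q+1$ becomes shared as $(t,1-t)$ between clusters 1 and 2, and all other predictions become one-hot. Thus

$$F^*\le\lambda\kappa+\frac{R_\alpha(t)-\lambda G(t)}N<\lambda\kappa.$$

Hard labelings have $F\ge\lambda\kappa$, so none is an accumulation point of the predictions of $v_j$. This proves the first claim and shows that $m(v_j)$ is bounded above.

Suppose $m(v_j)>c\|v_j\|$ infinitely often. By (2), a subsequence converges to a minimizer $v$ of $F$ with $m(v)\ge0$. For $\alpha=1$, this contradicts Lemma 5.

For affinely independent points, the model realizes all positive predictions. Since $m(v)\ge0$, there are points $i\ne i'$ at which labels 1 and 2, respectively, have a largest probability. Move a small mass from label 2 to label 1 at $i$, and the same mass in the opposite direction at $i'$. This preserves $\bar\sigma$ and strictly lowers both entropies, again a contradiction. ∎

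For the MI loss we have $\theta\le\ln2$, so the relative error in (a) is $O(\ln N/T)$ with an absolute constant. The proof of (a) uses only the logits. It therefore also covers the homogeneous networks of Section 2.2.

**Theorem 3 (the rate is tight).** *Let $K=2$ and $N=2n\ge8$. There is a planar dataset on which, for all $\alpha$ and $\lambda$, the minimizers of (1) satisfy*

$$\liminf_{\gamma\to0}\;T\left(1-\frac{m(v)}{\mu\|v\|}\right)\ge\frac16\ln\frac N6.$$

*Proof.* The right group consists of $n$ distinct points $(1,s_i)$ with $|s_i|\le\frac12$ and $\sum_is_i=0$. The left group consists of $(-1,0)$ and $n-1$ distinct points in $[-2,-\frac32]\times\{0\}$. Each group has diameter at most 1, and their convex hulls are at distance 2. Separating the groups is thus the only max-margin clustering, and $\mu=\sqrt2$. By Theorem 2(a), minimizers produce it for small $\gamma$, and $m\sim\hat m:=\mu\|v\|\to\infty$.

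Let $x_1,\dots,x_n$ be the logit gaps on the right, $\bar x$ their mean, and $x_0$ the gap at $(-1,0)$. Let $w$ be the horizontal slope of the logit difference, oriented to be positive. Then

$$2m\le\bar x+x_0=2w\le2\hat m.$$

Hence $x_0\sim m$, and the other gaps on the left are at least $x_0+m/2$.

The binary entropy at gap $x$ is asymptotic to $c\,\omega(x)$ for some $c>0$. By Jensen's inequality on the right, the entropy sums of the two groups satisfy

$$\Sigma_+\ge(c-o(1))\,n\,m^\beta e^{-a\bar x},\qquad\Sigma_-\sim c\,m^\beta e^{-ax_0}.$$

Shift the biases so that the right gaps grow by $1/a$ and the left gaps shrink by $1/a$. The norm is unchanged. Fairness is $O(e^{-2m})=o(\Sigma_++\Sigma_-)$ both before and after the shift. Optimality gives

$$\Sigma_++\Sigma_-\le(1+o(1))(\Sigma_+/e+e\Sigma_-),$$

that is, $\Sigma_+\le(e+o(1))\Sigma_-$. So $a(\bar x-x_0)\ge\ln(n/3)$ for small $\gamma$. It follows that $m\le x_0\le\hat m-\frac1{2a}\ln(n/3)$. Finally, use $\hat m\le3T/a$. ∎

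### 2.5 Generalization to all weights for Shannon's entropy

Let $\alpha=1$. Denote by $\mathcal P\subset(\Delta^K)^N$ the closure of the set of linear predictions, and by $\mathcal M$ the set of minimizers of $F$ on $\mathcal P$. For $P\in\mathcal M$, let $S_i$ be the support of its $i$-th row. A classifier is *tied to $P$* if $z_i^k=z_i^l$ whenever $k,l\in S_i$. Define

$$m_P(v):=\min_{i,\;k\in S_i,\;l\notin S_i}(z_i^k-z_i^l),\qquad\mu_P:=\sup\{m_P(v):v\text{ is tied to }P,\ \|v\|=1\}.$$

This is the margin of [8], with free biases. The splitting of a classifier in Step 2 below also follows [8], [9]. In those works the labels are given, whereas here the loss chooses the supports.

**Theorem 4 (max-margin clustering with shared points).** *Let $\alpha=1$ and $\lambda>0$. Loss (1) has minimizers for all small $\gamma$. Let $v_j$ be minimizers for $\gamma_j\to0$ whose predictions converge to $P$. Then*

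$$P\in\mathcal M\qquad\text{and}\qquad\mu_P=\max_{P'\in\mathcal M}\mu_{P'}>0.$$

*The sequence $v_j/\|v_j\|$ is bounded. Each of its accumulation points is tied to $P$ and attains $\mu_P$.*

*Proof.* **Step 1: no $P\in\mathcal M$ has an empty cluster.** Strong fairness is infinite when a cluster is empty. For standard fairness with $\lambda\le1<\lambda_1^*$, we have $F^*=\lambda\kappa$, and (6) shows that $P$ is a balanced labeling. For $\lambda>1$, suppose cluster $k$ is empty and cluster $l$ is not. In classifiers approaching $P$, replace both logits $z^k$ and $z^l$ by $z^l-\ln2$. In the limit, $F$ changes by $(1-\lambda)\bar P^l\ln2<0$, a contradiction.

By compactness, there is $\delta>0$ such that $F(v)\le F^*+\delta$ implies $\min_k\bar\sigma^k\ge\delta$. For such classifiers, a bound on $W$ also bounds $b$. Thus $\{L_\gamma\le F^*+\delta\}$ is compact. It is non-empty for small $\gamma$, so minimizers exist. Their limiting predictions lie in $\mathcal M$ because $F(v_j)\to F^*$.

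**Step 2: splitting.** Take any classifiers $v_j$ whose predictions tend to some $P\in\mathcal M$. The linear map sending $v$ to its logit differences within the supports converges along $v_j$. Applying a linear right inverse on its range gives

$$v_j=v_j^0+v_j^1,\qquad v_j^0\to v_P^0,\qquad v_j^1\text{ tied to }P.$$

The predictions of $v^0_P$, conditioned on the supports, equal $P$. By Lemma 5, the supports cannot all be full. So $m_P$ is well defined, and $m_P(v_j^1)\to\infty$.

By Step 1, bound (2) applies to tied classifiers with $m_P\ge0$. Hence $\mu_P$ is positive, finite, and attained at some $\hat v_P$. Moreover, $\|v_j\|\to\infty$ and $v_j/\|v_j\|$ is bounded.

**Step 3: the cost of leaving the supports.** For predictions $Q$ near $P$, let $\tilde Q$ be obtained by conditioning each row on $S_i$. Let $\epsilon_i$ be the mass removed from row $i$, and put $\epsilon=\max_i\epsilon_i$. The chain rule gives $H(Q_i)-H(\tilde Q_i)=H(\epsilon_i)+O(\epsilon_i)$. By Step 1, $\Phi$ is Lipschitz near $\bar P$. So near $P$ there are constants $c,C>0$ with

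$$c\,\epsilon\le F(Q)-F(\tilde Q)\le C\epsilon\ln(1/\epsilon).$$

If $Q$ comes from a classifier $v$, then $\tilde Q$ is the limit of the predictions of $v+s\hat v_P$ as $s\to\infty$. Thus $\tilde Q\in\mathcal P$ and $F(\tilde Q)\ge F^*$.

**Step 4: comparison.** For the minimizers $v_j$, the parts $v_j^0$ are bounded and the probabilities inside the supports stay away from zero. Step 3 therefore gives

$$F(v_j)-F^*\ge c'e^{-m_P(v_j^1)}\qquad\text{for some }c'>0.$$

Fix any $P'\in\mathcal M$ and put $s_j=\|v_j\|-\|v^0_{P'}\|$. The classifier $v^0_{P'}+s_j\hat v_{P'}$ has norm at most $\|v_j\|$, and its conditioned predictions equal $P'$. Optimality of $v_j$ and Step 3 at $P'$ give $F(v_j)-F^*=O(s_je^{-s_j\mu_{P'}})$. Hence

$$m_P(v_j^1)\ge\mu_{P'}\|v_j\|-O(\ln\|v_j\|).$$

Every accumulation point of $v_j/\|v_j\|$ is thus a unit classifier tied to $P$ with $m_P\ge\mu_{P'}$. This holds for all $P'\in\mathcal M$, including $P$. ∎

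**Corollary 1 (binary case).** *Let $\alpha=1$, $K=2$, $N=2q+1$, and $\lambda>\lambda_1^*$. Every limiting decision boundary passes through one data point and has $q$ points strictly on each side. Among all such hyperplanes, it maximizes the distance to the nearest of those $2q$ points.*

*Proof.* Minimize $F$ over all of $(\Delta^2)^N$. The minimum is below $\lambda\kappa$, so a minimizer has a soft row and both cluster sizes in $I$. It cannot have two soft rows, because exchanging mass between them preserves $\Phi$ while $H$ is strictly concave. So $N(F-\lambda\kappa)=H(t)-\lambda G(t)$, where $(t,1-t)$ is the only soft row. Lemma 2 forces $t=\frac12$.

By the proof of Theorem 2(b), some such minimizer lies in $\mathcal P$. Hence $\mathcal M$ consists of those that do. Every hyperplane of the stated kind produces one of them under scaling, and Theorem 4 applies. ∎

For example, take the points $\{0,1,3\}$ with standard fairness, so that $\lambda_1^*=\ln2/\ln\frac{32}{27}\approx4.08$. The limiting boundary is at $x=2$ below this weight and at $x=1$ above it.

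## 3 Self-labeling losses

### 3.1 Max-margin theory with pseudo-labels

Self-labeling methods introduce pseudo-labels $y_i\in\Delta^K$ and minimize over $v$ and $y$ jointly. Equivalently, they minimize $\gamma\|v\|^2+F_D$, where

$$F_D:=\min_y\;\overline{D(\sigma,y)}+\lambda\Phi(\bar y).$$

With $H(p,p')=-\sum_kp^k\ln p'^k$, we consider three couplings $D$:

- the *standard* cross-entropy $H(y,\sigma)$ of [11], [12];
- the *reverse* cross-entropy $H(\sigma,y)$ of [3];
- the *collision* cross-entropy $-\ln\sigma^\top y$ of [13].

Each $F_D$ is lower semicontinuous, since it minimizes a lower semicontinuous function over a compact set.

**Theorem 5 (max-margin self-labeling).** *In the following cases, $F_D$ minus a constant has Property 1 with $a=1$, $\beta=0$, and $B$ depending only on $N,K,\lambda$:*

*(a) standard cross-entropy with $y$ restricted to hard balanced labelings;*

*(b) standard cross-entropy with soft $y$ and $\lambda<\lambda_1^*$;*

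*(c) reverse or collision cross-entropy with soft $y$ and any $\lambda>0$.*

*The relative margin error is $O(\ln T/T)$ for reverse cross-entropy and $O(1/T)$ in the other cases.*

*(d) For standard cross-entropy with soft $y$ and $\lambda>\lambda_1^*$, margin maximization fails on every dataset. For every $c>0$, each asymptotically optimal sequence eventually has $m(v_j)\le c\|v_j\|$.*

*Proof.* (a) For $E=F_D-\lambda\kappa$, the definition of $m$ gives $\frac1N\ln(1+e^{-m})\le E\le Ke^{-m}$. This implies both parts of Property 1.

(b) Let $E=F_D-\lambda\kappa$. Hard balanced pseudo-labels give $E\le Ke^{-m}$. For the optimal $y$, Lemma 4 and $H(y_i)\le H(y_i,\sigma_i)$ give

$$NE\ge(1-\lambda/\lambda_1^*)\sum_iH(y_i,\sigma_i)+\frac\lambda{2N^2}\sum_k\operatorname{dist}(N\bar y^k,I)^2.$$

Since $H(y_i,\sigma_i)\ge R_\infty(\sigma_i)$, Lemma 1 gives the lower decay bound.

If $E$ is small enough, then $\sum_iH(y_i,\sigma_i)<\frac14$ and all the distances are below $\frac12$. Let $\ell$ be the hard-max labeling of $\sigma$. All other entries of $\sigma_i$ are below $\frac14$, so $H(y_i,\sigma_i)\ge1-y_i^{\ell_i}$. As in Theorem 2(a), $\ell$ is balanced and $m>1$.

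(c) For any labeling $\ell$, balanced or not, put $J_\ell(y)=-\frac1N\sum_i\ln y_i^{\ell_i}+\lambda\Phi(\bar y)$. Define

$$J(y):=\min_\ell J_\ell(y)=\overline{R_\infty(y)}+\lambda\Phi(\bar y),\qquad J^*:=\min_yJ(y),\qquad E:=F_D-J^*.$$

We first show that $J_\ell(y)=J^*$ implies that each row of $y$ has a unique largest entry and that $\ell$ is balanced.

*No ties.* Suppose a row has two largest entries. Transferring mass between them lowers $R_\infty$ at a positive linear rate in both directions. Fairness is differentiable along this line, so one of the directions lowers $J$. This is impossible.

*Balance.* Let $\pi$ be the cluster proportions of $\ell$, and write $\ln_+=\max\{0,\ln\}$. Then $\min_yJ_\ell=\min_\rho\Gamma(\pi,\rho)$, where

$$\Gamma(\pi,\rho):=\sum_k\pi^k\ln_+(\pi^k/\rho^k)+\lambda\Phi(\rho).$$

Indeed, if $\bar y=\rho$, the mean of $y_i^k$ over cluster $k$ is at most $\min\{1,\rho^k/\pi^k\}$. Jensen's inequality gives $J_\ell\ge\Gamma$. Equality holds if each $y_i^k$ in cluster $k$ equals this bound and the rest of the row is spread in proportion to $(\rho-\pi)_+$. The function $\Gamma$ is jointly convex and invariant under relabeling.

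Suppose $\Gamma(\pi,\rho)=J^*$ and $\ell$ is unbalanced. Let $k$ be a largest cluster and $l$ a smallest one. Their sizes differ by at least two, and $\pi^l<1/K<\pi^k$. Moving one point from $k$ to $l$ gives proportions $\pi'$ strictly between $\pi$ and its $(k,l)$-transposition. There are three cases.

- If $\rho^k\ne\rho^l$, form the same convex combination $\rho'$ of $\rho$ and its transposition. Strict convexity of $\Phi$ gives $\Gamma(\pi',\rho')<J^*$.
- If $\rho^k=\rho^l<\pi^k$, then $x\ln_+(x/\rho^k)$ is convex and not affine on $[\pi^l,\pi^k]$. Hence $\Gamma(\pi',\rho)<J^*$.
- If $\rho^k=\rho^l\ge\pi^k$, then $\rho^l>1/K>\pi^l$. Move a little mass from $\rho^l$ to a coordinate below $1/K$. This lowers $\Phi$ and does not raise the first sum.

Each case is a contradiction, so $\ell$ is balanced. By symmetry, every balanced $\ell$ has $\min_yJ_\ell=J^*$.

*Lower bound.* By compactness, there is $\eta>0$ with the following property. If $J(y)\le J^*+\eta$, then some balanced $\ell$ satisfies $y_i^{\ell_i}\ge y_i^k+\eta$ for all $i$ and all $k\ne\ell_i$. For such $y$, both couplings satisfy

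$$D(\sigma_i,y_i)\ge-\ln\sigma_i^\top y_i\ge-\ln\left(y_i^{\ell_i}-\eta(1-\sigma_i^{\ell_i})\right)\ge-\ln y_i^{\ell_i}+\eta(1-\sigma_i^{\ell_i}).$$

By the definition of $m$, some point has $1-\sigma_i^{\ell_i}\ge1/(1+e^m)$. For all other $y$, the bound $D(\sigma_i,y_i)\ge R_\infty(y_i)$ makes the objective exceed $J^*+\eta$. Thus for all logits,

$$E\ge\frac\eta{N(1+e^m)}.$$

This proves the first part of Property 1 and the lower decay bound.

*Upper bound.* Let $m\ge1$, let $\ell$ be the balanced hard-max labeling, and choose $y$ with $J_\ell(y)=J^*$. For collision cross-entropy, $\sigma_i^\top y_i\ge\sigma_i^{\ell_i}y_i^{\ell_i}$ gives $E\le Ke^{-m}$.

For reverse cross-entropy, use the pseudo-labels $(1-\epsilon)y_i+\epsilon u$ with $\epsilon=e^{-m}$. By convexity, $\Phi$ does not increase. Hence

$$E\le-\ln(1-\epsilon)+K\epsilon\ln(K/\epsilon)=O(me^{-m}).$$

So $\beta'=1$ works for reverse cross-entropy and $\beta'=0$ in all other cases. The rates follow from (4).

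(d) Let $F$ be as in (1) with $\alpha=1$. Taking $y=\sigma$ gives $F_D\le F$, so $\inf_vF_D<\lambda\kappa$ by the proof of Theorem 2(b).

Suppose $m(v_j)\to\infty$ along a subsequence. The bound $H(y_i,\sigma_i)\ge m\,(1-y_i^{\ell_i})$ forces the optimal pseudo-labels to approach hard labelings. Then $\liminf F_D(v_j)\ge\lambda\kappa$ along that subsequence, which is impossible. So $m(v_j)$ is bounded above.

If $m(v_j)>c\|v_j\|$ infinitely often, (2) yields a classifier $v$ minimizing $F_D$. With its optimal $y$ fixed, $v$ minimizes $\overline{H(y,\sigma)}$. Stationarity in the biases gives $\bar y=\bar\sigma$. Stationarity under scaling gives $\overline{y^\top z}=\overline{\sigma^\top z}$, and hence $\overline{H(y,\sigma)}=\overline{H(\sigma)}$. Therefore $F(v)=F_D(v)\le\inf F$, contradicting Lemma 5. ∎

### 3.2 Discussion

Part (a) covers the loss of Asano et al. [11] with norm regularization added. Part (b) covers the loss of Jabi et al. [12], since its weight is $1<\lambda^*_1$. Part (c) covers the losses proposed in [3] and [13].

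Reverse cross-entropy was motivated in [3] by robustness to label errors. Parts (c) and (d) show a second advantage. It allows the pseudo-labels to be soft for the sake of fairness while the predictions still become hard. This difference appears at weights of a practical size. For $N=250$, $K=20$ and standard fairness, $\lambda_1^*\approx35$, whereas the experiments in [3] use $\lambda=100$ with batches of this size.

## 4 Conclusions

Entropy clustering does not need a hard feasibility constraint to maximize the margin. A fairness penalty suffices whenever its weight is below $\lambda^*_\alpha$, and the convergence rate for the MI loss is tight in both $N$ and $\gamma$. Above this weight, some points remain shared between clusters. For Shannon's entropy, the limit then maximizes the margin subject to ties at those points. Self-labeling with reverse or collision cross-entropy has no such transition.

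Our results concern global minimizers and make no claim about the output of gradient descent. For $\alpha\ne1$, we have not identified the limiting classifier when $\lambda\ge\lambda_\alpha^*$. The same is true of self-labeling with standard cross-entropy when $\lambda\ge\lambda_1^*$.
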